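# Order-Optimal Learning Rates for a Parameter Server with Entrywise Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the asynchronous proximal gradient method on a parameter server when each entry of the parameters and gradients has its own delay, at most $\tau\ge1$ in total. The objective is bounded below. It consists of a convex regularizer and possibly nonconvex losses whose gradients have total Lipschitz constant $L$. Suppose that the gradient entries a client contributes to one iteration come from at most $n$ copies of the parameters, read from $\omega\le n$ caches that only move forward in time. We show that the worst-case limit on a constant learning rate is
$$\Theta\Big(\frac1{L\tau\sqrt\omega\,(1+\ln(n/\omega))}\Big).$$
For one cache the limit is $(2\pi+o(1))/(L\tau\ln n)$ as $\tau,n\to\infty$, whereas earlier arguments lose a factor $\sqrt n$. The matching counterexamples are strongly convex quadratics. The analysis also shows that the thresholds of a communication filter need not decay, provided withheld entries time out.

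## 1 Introduction

Large models are often trained on a parameter server, where clients compute gradients and servers update the shared parameters. Nodes rarely wait for each other, so the gradients are stale when they are applied. The learning rate must be small enough to absorb this staleness.

We are interested in systems where keys travel separately. Different servers answer at different times, and filters send some entries while holding back others. A client then evaluates its gradient at a mixture of several iterates, and the servers apply a mixture of several such gradients.

Existing guarantees either exclude this double mixing or pay a polynomial price for it. Li et al. [8, Theorem 2] model all servers as one unit and treat filtering as an additive error. They obtain stationarity for learning rates up to $((1+\tau)L+\epsilon)^{-1}$ and filter thresholds $\Delta_t=O(1/t)$. The same iteration is studied as the proximal incremental aggregated gradient method [6, 13, 14]. In particular, Sun et al. [12] allow any constant rate below $2/((2\tau+1)L)$ and square-summable errors. These results assign one delay to a whole gradient. Entrywise delays appear in the partially asynchronous model [3]. For $n$ machines that each hold a copy of the parameters, Zhou et al. [15] allow rates below $1/(L(1+2\tau\sqrt n))$, and note that this doubles for a convex regularizer.

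We exploit the fact that successive copies in one cache are ordered. This permits a maximal inequality of Rademacher–Menshov type [5, 9], which we prove by the frequency splitting of Brezis and Gallouet [4]. The linear counterpart is triangular truncation, whose norm grows like $\pi^{-1}\ln n$ [1, 7]. It has been used for cyclic methods on quadratic losses [10, 11] and motivates our counterexample. The main difficulty here is that the schedule is arbitrary, so the usable copies form irregular sliding windows. We obtain the exact leading constant by accounting for all windows together.

For objectives that are bounded below, with Lipschitz gradients and a convex regularizer, we strengthen Theorem 2 of [8] as follows.

**Entrywise delays.** The servers need not act as one unit. With one cache per client, the factor $\sqrt n$ becomes $\frac{1}{2\pi}\ln n+O(1)$ (Theorem 3).

**Optimality.** For $\tau\ge1$, our learning rate is optimal up to an absolute factor for all $n$ and $\omega$. For one cache it is asymptotically exact as $\tau,n\to\infty$, and convex losses asymptotically double it (Corollary 8).

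**Weaker conditions on the filter.** If withheld entries time out, the thresholds can be arbitrary. Without timeouts, $\Delta_t\to0$ suffices when the iterates are bounded, the rates stay away from zero, and the stationary values contain no interval.

For $n=1$ our range of learning rates coincides with that of [12], and we do not claim that its constant is optimal in that case.

## 2 Architecture

### 2.1 Overview

The servers hold $w(t)\in\mathbb R^p$ at iteration $t$, and client $i\in\{1,\dots,m\}$ holds a loss $f_i$. A *stamp* is a vector $r$ of $p$ nonnegative integers. It specifies the *copy*
$$w[r]=(w_1(r_1),\dots,w_p(r_p)).$$
At iteration $t$, entry $k$ of client $i$'s gradient comes from a copy with stamp $r^{ik}(t)$. The servers therefore use the vector $s(t)$ with entries
$$s_k(t)=\sum_{i=1}^m\nabla_kf_i\big(w[r^{ik}(t)]\big)+\sigma_k(t),\tag{1}$$
where $\sigma(t)$ collects all other errors. Stamps and errors may depend on the iterates.

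### 2.2 Consistency Model

A *chain* is a set of stamps that is totally ordered by entrywise comparison. A cache that never replaces a value by an older one produces a chain.

**Assumption 1 (Consistency)** *There are integers $\tau\ge0$ and $1\le\omega\le n$ such that, for each client $i$:*

1. *every entry of every stamp $r^{ik}(t)$ lies in $[t-\tau,t]$;*
2. *for each $t$, at most $n$ of the stamps $r^{i1}(t),\dots,r^{ip}(t)$ are distinct;*
3. *the client's stamps, over all $k$ and $t$, can be partitioned into at most $\omega$ chains.*

Gradients may reach the servers in any order.

### 2.3 Application Examples

**A single server.** In [8] each stamp has the form $(t_i,\dots,t_i)$, so $n=\omega=1$. The filter errors satisfy $\|\sigma(t)\|\le(L+m)\sqrt p\,\max_{t-\tau\le t'\le t}\Delta_{t'}$, with $L$ as in Assumption 2 below.

**Sharded servers.** Suppose that $n$ servers lag independently, and each push delivers a server's whole segment of one gradient. If the total delay is at most $\tau$, Assumption 1 holds with $\omega=1$ for clients with one cache. Clients with several independent caches give $\omega>1$.

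**Filters with a timeout.** Suppose that each client has one cache and evaluates at most one gradient per iteration. Entries may be withheld in both directions by any rule, subject to two timeouts:

- a cached parameter is at most $\tau_1$ iterations old when it is read;
- a gradient entry is used at most $\tau_2$ iterations after its evaluation.

Then Assumption 1 holds with $\tau=\tau_1+\tau_2$, $n=\tau_2+1$ and $\omega=1$. Moreover $\sigma=0$, whatever thresholds the filter uses.

## 3 Theoretical Analysis

### 3.1 Nonconvex and Nonsmooth Optimization

We minimize $F=f+h$, where $f=\sum_if_i$, each $f_i$ is continuously differentiable, and $h$ is proper, closed and convex. Constraints are included in $h$. Starting from $w(0)\in\operatorname{dom}h$, the servers compute
$$w(t+1)=\operatorname{Prox}_{\gamma_t}\big(w(t)-\gamma_ts(t)\big),\qquad \operatorname{Prox}_\gamma(x)=\operatorname*{argmin}_y\ h(y)+\frac{\|x-y\|^2}{2\gamma}.\tag{2}$$
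We write
$$\delta(t)=w(t+1)-w(t),\qquad R(t)=\operatorname{dist}\big(0,\partial F(w(t))\big),\qquad P=\tau+1,$$
where $\partial F=\nabla f+\partial h$, and we set $w(t)=w(0)$ for $t<0$. A point is *stationary* if $0\in\partial F$ there. The value of $F$ at such a point is a *stationary value*.

### 3.2 Convergence Guarantee

The cost of asynchrony is measured by
$$K=\min\Big\{\tau\sqrt n,\ \ \sqrt\omega\,(\tau+1)\Big(\frac1{2\pi}\ln\frac n\omega+8\Big)\Big\}.\tag{3}$$

**Assumption 2 (Smoothness)** *$F$ is bounded below. Each $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$, on a closed convex set $\mathcal X$ that contains $\operatorname{dom}h$ and all points where gradients are evaluated. We put $L=\sum_iL_i$.*

**Theorem 3** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and suppose that*
$$0<\gamma_t\le\frac{1-\epsilon}{(K+\frac12)L}\quad\text{for all }t.$$

*(a) For every $T$,*
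$$\sum_{t=0}^T\gamma_tR(t+1)^2\le\frac{24}{\epsilon}\big(F(w(0))-\inf F\big)+\frac{16}{\epsilon^2}\sum_{t=0}^T\gamma_t\|\sigma(t)\|^2.$$

*(b) If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t\|\sigma(t)\|^2<\infty$, every limit point of the iterates is stationary.*

*(c) Suppose that $\inf_t\gamma_t>0$, $\sigma(t)\to0$, the iterates are bounded, and the set of stationary values has empty interior. Then $R(t)\to0$.*

*If $\mathcal X=\mathbb R^p$ and all $f_i$ are convex, $K$ may be replaced by $(K+\tau)/2$.*

For $n=1$ we have $K=\tau$, so (b) contains Theorem 2 of [8], read as a statement about limit points. A lower bound on $F$ and a condition such as $\sum\gamma_t=\infty$ are implicit there.

**Proof.** Let $e(t)=\nabla f(w(t))-s(t)+\sigma(t)$ be the error due to staleness. Extend each $\nabla f_i/L_i$ from $\mathcal X$ to a 1-Lipschitz map on $\mathbb R^p$ by Kirszbraun's theorem. Lemma 5 below and the triangle inequality over clients give
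$$\sum_{t=t_0}^T\|e(t)\|^2\le K^2L^2\sum_{t=t_0-\tau}^{T-1}\|\delta(t)\|^2\qquad(0\le t_0\le T).\tag{4}$$
In the convex case, $\nabla f_i-\frac{L_i}2\mathrm{id}$ is $\frac{L_i}2$-Lipschitz, and we apply Lemma 5 to this map. The identity map satisfies the bound of that lemma with $\tau$ in place of $K$, by Cauchy–Schwarz in each coordinate. So (4) holds with $(K+\tau)/2$. The rest of the proof uses the schedule only through (4).

The update (2) gives $-\delta(t)/\gamma_t-s(t)\in\partial h(w(t+1))$. Convexity of $h$ and smoothness of $f$ then yield
$$F(w(t+1))-F(w(t))\le-\Big(\frac1{\gamma_t}-\frac L2\Big)\|\delta(t)\|^2+\|\delta(t)\|\big(\|e(t)\|+\|\sigma(t)\|\big),\tag{5}$$
$$R(t+1)\le\Big(\frac1{\gamma_t}+L\Big)\|\delta(t)\|+\|e(t)\|+\|\sigma(t)\|.\tag{6}$$

*(a)* Put $Z^2=\sum_{t=0}^T\|\delta(t)\|^2/\gamma_t$ and $Y^2=\sum_{t=0}^T\gamma_t\|\sigma(t)\|^2$. By (4), $\sum\|\delta(t)\|\|e(t)\|\le KL\sum\|\delta(t)\|^2$. Summing (5) therefore gives $\epsilon Z^2\le F(w(0))-\inf F+ZY$, and hence
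$$Z^2\le\frac2\epsilon\big(F(w(0))-\inf F\big)+\frac{Y^2}{\epsilon^2}.\tag{7}$$
Let $\bar\gamma=\sup_t\gamma_t$, so that $\bar\gamma(K+1)L\le2$. By (4) and (6),
$$\Big(\sum_{t=0}^T\gamma_tR(t+1)^2\Big)^{1/2}\le\big(1+\bar\gamma L+\bar\gamma KL\big)Z+Y\le3Z+Y.$$
Now use $(3Z+Y)^2\le12Z^2+4Y^2$ and (7).

*(b)* The function $\rho(w)=\|w-\operatorname{Prox}_1(w-\nabla f(w))\|$ is $(2+L)$-Lipschitz on $\mathcal X$ and vanishes exactly at stationary points. Since the proximal map is nonexpansive, $\rho_t:=\rho(w(t))\le R(t)$. Thus
$$\rho_{t+1}^2-\rho_t^2\le2\rho_{t+1}(\rho_{t+1}-\rho_t)\le2(2+L)R(t+1)\|\delta(t)\|.$$
The right side is summable by (a), (7) and Cauchy–Schwarz, so $\rho_t$ converges. Its limit is zero because $\sum\gamma_t\rho_{t+1}^2<\infty$ and $\sum\gamma_t=\infty$.

*(c)* We adapt a level-crossing argument familiar from stochastic approximation (cf. [2]). Define
$$U(t)=\sup_{T\ge t}\sum_{v=t}^{T-1}\big(\|\delta(v)\|\|e(v)\|-KL\|\delta(v)\|^2\big).$$
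By (4), $0\le U(t)\le KL\sum_{v=t-\tau}^{t-1}\|\delta(v)\|^2$. By definition,
$$U(t)\ge\|\delta(t)\|\|e(t)\|-KL\|\delta(t)\|^2+U(t+1).$$
Put $V_l=F(w(lP))+U(lP)$ and $W_l=\sum_{t=(l-1)P}^{lP-1}\|\delta(t)\|^2$. Then (4)–(6) and Young's inequality give
$$V_l\le V_{l-1}-\frac{\epsilon}{2\bar\gamma}W_l+o(1),\qquad U(lP)\le KLW_l,\qquad R(lP)\le O(\sqrt{W_l})+o(1).\tag{8}$$

Consider any infinite set of indices with $V_l\ge V_{l-1}$. Along it, $W_l$, $V_l-V_{l-1}$, $U(lP)$ and $R(lP)$ tend to zero. Along a further subsequence, $w(lP)$ converges to some $w^*$, which is stationary because $\partial h$ has a closed graph. Also $h(w(lP))\to h(w^*)$, by lower semicontinuity and the subgradient inequality with bounded subgradients. So $V_l$ tends to a stationary value along this subsequence.

This excludes $V_l\to\infty$. If $\liminf V_l<\lambda<\limsup V_l$, then $V_{l-1}<\lambda\le V_l$ infinitely often, so $\lambda$ is a stationary value. These values contain no interval and $V_l$ is bounded below, so $V_l$ converges. Now (8) gives $W_l\to0$, and (4) and (6) give $R(t)\to0$. ∎

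### 3.3 A Maximal Inequality

Each key may select a different copy, so we need to control coordinatewise maxima. For $x:\mathbb Z\to\mathbb R^p$, write
$$x^*=\Big(\sum_k\sup_ux_k(u)^2\Big)^{1/2},\qquad S_d(x)=\sum_u\|x(u+d)-x(u)\|^2.$$

**Lemma 4** *Let $N\ge1$, and let $x$ be constant on $u\le0$ and constant on $u\ge N$. Suppose that $\|x(u)\|\le B$ and $\|x(u)-x(v)\|\le B$ for all $u,v$. Then*
$$x^*\le2B+\frac{\sqrt{\ln(8N)}}\pi\Big(4B^2+\sum_{d=1}^N\frac{S_d(x)}{d^2}\Big)^{1/2}.$$

**Proof.** Let $\ell$ be affine on $[0,N]$ and equal to $x$ outside $(0,N)$, and put $z=x-\ell$. Then $\ell^*\le\sqrt2B$, $\|z(u)\|\le B$, and $z$ vanishes outside $(0,N)$. Summation by parts gives
$$S_d(x)=S_d(z)+S_d(\ell)+2\sum_u\langle z(u),\,2\ell(u)-\ell(u+d)-\ell(u-d)\rangle.$$
For $0<u<N$, the second difference of $\ell$ has norm at most $\frac BN\big((d-u)_++(d-N+u)_+\big)$. Hence $S_d(z)\le S_d(x)+2d^2B^2/N$. For $d>N$ we use $S_d(z)\le2NB^2$ instead. Together these give
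$$\sum_{d\ge1}\frac{S_d(z)}{d^2}\le4B^2+\sum_{d=1}^N\frac{S_d(x)}{d^2}.\tag{9}$$

Let $\hat z(\theta)=\sum_uz(u)e^{-\mathrm iu\theta}$. By Parseval's identity, the left side of (9) equals $\frac1{2\pi}\int_0^{2\pi}\psi\|\hat z\|^2$, where
$$\psi(\theta)=\sum_{d\ge1}\frac{2-2\cos d\theta}{d^2}=\frac{\theta(2\pi-\theta)}2.$$
For $\theta_0=\pi/(4N)$ we have $\frac1{2\pi}\int_{\theta_0}^{2\pi-\theta_0}\psi^{-1}=\pi^{-2}\ln(8N-1)$. Start from $|z_k(u)|\le\frac1{2\pi}\int_0^{2\pi}|\hat z_k|$, and apply Cauchy–Schwarz separately on $[\theta_0,2\pi-\theta_0]$ and on its complement:
$$\sup_u|z_k(u)|\le\frac{\sqrt{\ln(8N)}}\pi\Big(\frac1{2\pi}\int_0^{2\pi}\psi|\hat z_k|^2\Big)^{1/2}+\Big(\frac1{4N}\sum_uz_k(u)^2\Big)^{1/2}.$$
Take the Euclidean norm over $k$. The last term contributes at most $B/2$. The claim follows from (9), $x^*\le\ell^*+z^*$ and $\sqrt2+\frac12<2$. ∎

### 3.4 The Cost of Staleness

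**Lemma 5** *Let $w(t)$ be any sequence in $\mathbb R^p$, and let $g:\mathbb R^p\to\mathbb R^p$ be 1-Lipschitz. Let the stamps $r^k(t)$ satisfy Assumption 1, and put $e_k(t)=g_k(w(t))-g_k(w[r^k(t)])$. Then, for $0\le t_0\le T$,*
$$\sum_{t=t_0}^T\|e(t)\|^2\le K^2\sum_{t=t_0-\tau}^{T-1}\|\delta(t)\|^2.$$

**Proof.** Freezing $w$ before time $t_0-\tau$ and after time $T$ changes no term on the left. So we may assume that $t_0=0$ and that $\delta$ vanishes outside $[0,T-1]$. Put
$$E=\sum_t\|\delta(t)\|^2,\qquad B_t^2=\tau\sum_{v=t-\tau}^{t-1}\|\delta(v)\|^2,\qquad\text{so that}\quad\sum_tB_t^2\le\tau^2E.$$
Call a stamp *valid at $t$* if its entries lie in $[t-\tau,t]$. By Cauchy–Schwarz in each coordinate, any two copies with such stamps are within distance $B_t$, and $w(t)$ is one of these copies. Hence $\|e(t)\|^2\le nB_t^2$, which proves the bound with $\tau\sqrt n$.

This settles the case $n/\omega\le64$. Otherwise, set $q=\lceil n/\omega\rceil\ge65$ and $N=4q+1$. Steps 1–3 concern a single chain.

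*Step 1: two increment bounds.* List the stamps of the chain that are used up to time $T$ as $r(1)\le\dots\le r(J)$. Put
$$y_a=w[r(a)],\qquad\nu(a)=\sum_j\ \sum_{v<r_j(a)}\delta_j(v)^2,\qquad\nu(0)=0,\quad\nu(J+1)=E.$$
The function $\nu$ is nondecreasing.

Let $\alpha_t$ be the first index with $\min_jr_j(a)\ge t-\tau$, or $J+1$ if there is none. Let $\beta_t$ be the last index with $\max_jr_j(a)\le t$, or $0$ if there is none. Both are nondecreasing in $t$. The indices valid at $t$ form the possibly empty interval $I_t=[\alpha_t,\beta_t]$.

For $1\le a\le a'\le J$ we claim that
$$\|y_{a'}-y_a\|^2\le\tau\big(\nu(a')-\nu(a)\big)\quad\text{if }a,a'\in I_t,\tag{10}$$
$$\sum_{t:\ a,a'\in I_t}\|y_{a'}-y_a\|^2\le\frac{P^2}4\big(\nu(a')-\nu(a)\big).\tag{11}$$
Fix a coordinate $j$ and let $\ell=r_j(a')-r_j(a)$. The squared difference in this coordinate is at most $\ell$ times its contribution to $\nu(a')-\nu(a)$. Validity of both stamps requires $r_j(a')\le t\le r_j(a)+\tau$. This forces $\ell\le\tau$ and leaves at most $P-\ell$ values of $t$. Since $\ell(P-\ell)\le P^2/4$, both claims follow.

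*Step 2: one list of marks for all windows.* We mark indices, with multiplicity, in two ways.

First, for $l\ge0$, let $C_l$ be the interval of indices whose smallest stamp entry lies in $[lP-\tau,lP]$. These intervals partition $\{1,\dots,J\}$, and
$$I_t\subseteq C_l\cup C_{l+1}\quad\text{for }lP\le t<(l+1)P.$$
All entries of the stamps in $C_l$ lie in $[lP-\tau,lP+\tau]$. So $\nu$ varies on $C_l$ by at most
$$E_l=\sum_{v=lP-\tau}^{lP+\tau-1}\|\delta(v)\|^2,\qquad\text{where}\quad\sum_lE_l\le2E.$$
Split $C_l$ into at most $q$ *runs* of consecutive indices, on each of which $\nu$ varies by at most $E_l/q$. Mark the first index of every run.

Second, for every integer $j\ge0$ with $t_j:=\lfloor jP/q\rfloor\le T$, mark $\alpha_{t_j}$ and $\beta_{t_j}$. An interval of $\ell$ iterations in $[0,T]$ contains $t_j$ for at least $\ell q/P-1$ and at most $\lceil\ell q/P\rceil$ values of $j$.

Sort the marks into a nondecreasing list $b(u)$, $u\in\mathbb Z$, padded with $0$ on the left and $J+1$ on the right.

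At most $4q$ marks lie strictly between the endpoints of a nonempty $I_t$. Indeed, at most $2q$ are of the first kind. If $\alpha_t<\alpha_{t_j}<\beta_t$, then $t<t_j\le t+\tau$, which allows at most $q$ values of $j$. If $\alpha_t<\beta_{t_j}<\beta_t$, then $t-\tau\le t_j<t$, which allows at most $q$ more.

*Step 3: summing over windows.* For nonempty $I_t$, let $\Pi_t$ be the projection onto $I_t$ and define
$$x_t(u)=g\big(y_{\Pi_tb(u)}\big)-g(w(t)).$$
For empty $I_t$, set $x_t=0$. By Step 2, a shift of $x_t$ satisfies the hypotheses of Lemma 4 with our $N$ and $B=B_t$.

Fix $u$ and $d$, and let $a=b(u)$ and $a'=b(u+d)$. If $x_t(u+d)\ne x_t(u)$, then either $a,a'\in I_t$, or one of $\alpha_t,\beta_t$ lies strictly between $a$ and $a'$. Iterations of the first type are handled by (11).

Iterations of the second type form two intervals in $[0,T]$, one for $\alpha_t$ and one for $\beta_t$. Let $\ell_1,\ell_2$ be their sizes. At most $d-1$ marks lie strictly between $a$ and $a'$, so
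$$(\ell_1+\ell_2)\frac qP-2\le d-1,\qquad\text{that is,}\qquad\ell_1+\ell_2\le\frac{(d+1)P}q.$$
By (10), each such iteration contributes at most $\tau(\nu(a')-\nu(a))$. Since $\sum_u\big(\nu(b(u+d))-\nu(b(u))\big)=dE$, we obtain
$$\sum_{t=0}^TS_d(x_t)\le d\,P^2E\Big(\frac14+\frac{d+1}q\Big).$$

For $q\ge65$ we have $(N+1+\ln N)/q\le17/4$. Using $\sum_{d\le N}1/d\le1+\ln N$, we get
$$\sum_{t=0}^T\Big(4B_t^2+\sum_{d=1}^N\frac{S_d(x_t)}{d^2}\Big)\le\frac{P^2E}4(\ln N+34).$$
Since $N\le5n/\omega$, the arithmetic–geometric mean inequality gives
$$\sqrt{\ln(8N)(\ln N+34)}\le\ln(n/\omega)+20.$$
Lemma 4 and the triangle inequality over $t$ now yield
$$\Big(\sum_{t=0}^T(x_t^*)^2\Big)^{1/2}\le P\sqrt E\,\Big(\frac1{2\pi}\ln\frac n\omega+6\Big).\tag{12}$$

*Step 4: rounding to marks.* Let $lP\le t<(l+1)P$, and consider a stamp used at time $t$, with index $a$ in its chain. Replace $a$ by $\Pi_tb$, where $b$ is the first index of its run. The new index lies in $I_t$ and in the same run. By (10), the squared distance between the two copies is at most $\tau(E_l+E_{l+1})/q$.

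Let $\tilde e(t)$ be the error after these replacements. At most $n\le\omega q$ stamps are replaced at each time, and $E_l$ does not depend on the chain. Therefore
$$\sum_{t=0}^T\|e(t)-\tilde e(t)\|^2\le\omega\tau P\sum_l(E_l+E_{l+1})\le4\omega P^2E.$$
Finally, $\|\tilde e(t)\|^2$ is at most the sum of $(x_t^*)^2$ over the chains. Combining this with (12) gives the second bound in (3). ∎

The factor $1/(2\pi)$ has two sources. The maximal inequality contributes $1/\pi$. The remaining $1/2$ comes from (11): two versions that are far apart in time can be in use together only briefly, and the worst gap is half the delay bound.

## 4 Divergence Results

We now show that the learning rates of Theorem 3 cannot be substantially increased. By scaling we take $L=1$. All examples have one client and $\sigma=0$.

### 4.1 Periodic Schedules

Let $f(w)=\frac12w^\top Aw$ with $A$ symmetric, and let $h(w)=\frac\mu2\|w\|^2$. Fix a period $D\ge1$ and integers $a_k,b_k$. Let $M$ be a symmetric matrix of nonnegative integers with $M_{kj}\equiv a_k-b_j\pmod D$. We consider the schedule
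$$s_k(t)=\sum_jA_{kj}\,w_j(t_k-M_{kj}),\tag{13}$$
where $t_k$ is the largest integer at most $t$ that is congruent to $a_k$ modulo $D$. Negative times are read as $0$.

**Lemma 6** *Suppose that $\mu_0\ge0$, $A+\mu_0I\succeq0$ and $A\mathbf 1=-\mu_0\mathbf 1$. Let $\kappa=\frac1p\sum_{k,j}A_{kj}M_{kj}$, and let the constant learning rate satisfy $0<1/\gamma<\kappa-\mu_0D$. Then, for some $\mu>\mu_0$, the iterates are unbounded for every $w(0)$ outside a hyperplane.*

**Proof.** Put $x(t)=w(t)-w(0)$, $\tilde s(t)=s(t)-Aw(0)$, $v=(A+\mu I)w(0)$ and $\rho=1/(1+\gamma\mu)$. Unrolling (2) gives, for all integers $t$,
$$x_k(t)=-\gamma\sum_{l\ge1}\rho^l\big(v_k\mathbb 1[t\ge l]+\tilde s_k(t-l)\big).$$
Suppose the iterates are bounded. For $z>1$, define the absolutely convergent series
$$X_k=\sum_{t\equiv b_k}z^{-t}x_k(t),\qquad Y_k=\sum_{t\equiv a_k}z^{-t}\tilde s_k(t)=\sum_jA_{kj}z^{-M_{kj}}X_j.$$
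Since $\tilde s_k$ changes only at times congruent to $a_k$, we have $X_k=-\theta_kv_k-\phi_kY_k$, where
$$\theta_k=\gamma\sum_{t\equiv b_k,\ t\ge1}z^{-t}\sum_{l=1}^t\rho^l>0,\qquad\phi_k=\gamma\sum_{l\ge1}\rho^lz^{-l-((b_k-l-a_k)\bmod D)}>0.$$
Equivalently,
$$Q(z)X=-\operatorname{diag}(\theta_k/\phi_k)\,v,\qquad Q(z)=\operatorname{diag}(1/\phi_k)+\big(A_{kj}z^{-M_{kj}}\big)_{k,j}.\tag{14}$$

The matrix $Q(z)$ is symmetric, continuous in $z$, and independent of $w(0)$. With $\lambda(z)=(z-1)/\gamma+\mu z$, summing a geometric series gives
$$\lambda(z)\le1/\phi_k\le z^{D-1}\lambda(z).$$
Hence $Q(z)$ is positive definite for large $z$. On the other hand,
$$\frac1p\mathbf 1^\top Q(z)\mathbf 1\le z^{D-1}\lambda(z)+\frac1p\sum_{k,j}A_{kj}z^{-M_{kj}}.$$
For $\mu=\mu_0$, the right side vanishes at $z=1$ and has derivative $1/\gamma+\mu_0D-\kappa<0$ there. It is therefore negative at some $z>1$, and remains so for $\mu$ slightly above $\mu_0$.

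For this $\mu$, continuity of the smallest eigenvalue gives $z>1$ and $\xi\ne0$ with $Q(z)\xi=0$. By (14), bounded iterates require $\sum_k\xi_k\theta_kv_k/\phi_k=0$. Since $A+\mu I$ is invertible, this confines $w(0)$ to a hyperplane. ∎

### 4.2 Matching Examples

**Theorem 7** *Let $q\ge2$ be an integer, and consider either of the following cases.*

*(a) Assumption 1 with $\tau\ge1$, $\omega\in\{1,4,16,\dots\}$ and $n=\omega q$. Put*
$$\Lambda=\Big\lfloor\frac{\tau+1}2\Big\rfloor\Big(\frac{\sqrt\omega+1}{2\pi}\ln q-2\Big).$$

*(b) Filters with timeouts $\tau_1=\tau_2=q-1$. Put $\Lambda=q\,(\pi^{-1}\ln q-2)$.*

*If $0<1/\gamma<\Lambda$, there are an admissible schedule, a quadratic $f$ with 1-Lipschitz gradient, and a ridge penalty $h$ such that $F$ is strongly convex and the iterates are unbounded for almost every $w(0)$. If $0<1/\gamma<\Lambda/2$, then $f$ can also be chosen convex.*

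**Proof.** Let $\zeta=e^{2\pi\mathrm i/q}$, and define
$$\eta(r)=\frac1q\Big(-1+\sum_{l=1}^{q-1}\frac{\zeta^l-1}{|\zeta^l-1|}\zeta^{lr}\Big),\qquad H_{kj}=\eta(k+j)\quad(0\le k,j<q).$$
The Fourier coefficients of $q\eta$ have modulus one and conjugate symmetry. So $H$ is real, symmetric and orthogonal, and $H\mathbf 1=-\mathbf 1$. The identity $\sum_{r=0}^{q-1}r\zeta^{lr}=q/(\zeta^l-1)$ gives
$$\sum_{r=0}^{q-1}r\,\eta(r)=-\frac{q-1}2+\sum_{l=1}^{q-1}\frac1{|\zeta^l-1|}.$$
There are $q-1-r$ pairs with $k+j=q+r$, and $|\zeta^l-1|\le2\pi\min(l,q-l)/q$. Therefore
$$\Gamma:=-\frac1q\sum_{k+j\ge q}H_{kj}=\frac{q-1}q+\frac1q\sum_{r=0}^{q-1}r\,\eta(r)\ \ge\ \frac14+\frac1\pi\ln\frac q2\ \ge\ \frac{\ln q}\pi.\tag{15}$$

*(a)* Let $G$ be the $\omega\times\omega$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$, with $G=1$ if $\omega=1$. It is symmetric and orthogonal, has entries $\pm\omega^{-1/2}$, and has row sums $1$. The positive entries of each row thus sum to $(\sqrt\omega+1)/2$.

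Take $A=G\otimes H$, indexed by pairs $(c,k)$. Let $\mu_0=1$ and $D=\lfloor(\tau+1)/2\rfloor$, set all phases $a,b$ to zero, and define
$$M_{(c,k),(c',j)}=\begin{cases}0&\text{if }G_{cc'}>0\text{ and }k+j\ge q,\\ D&\text{otherwise.}\end{cases}$$
The delays in (13) are at most $2D-1\le\tau$, and there are $n$ keys. For fixed $c$, the stamps are nondecreasing in $k$ within a period and from one period to the next, so they form a chain. Thus Assumption 1 holds. Moreover,
$$\kappa=D\Big(\frac{\sqrt\omega+1}2\,\Gamma-1\Big).$$
By (15), $\kappa-D\ge\Lambda$, and Lemma 6 applies.

*(b)* Take $A=H$, $\mu_0=1$ and $D=q$. After a full exchange at iteration $0$, the client pulls only key $-t\bmod q$ at iteration $t$. It then evaluates its gradient and pushes only key $t\bmod q$. This respects both timeouts. It is the schedule (13) with $a_k=k$, $b_j=-j$ and $M_{kj}=(k+j)\bmod q$. By (15),
$$\kappa=\sum_{r=0}^{q-1}r\,\eta(r)\ge q(\Gamma-1),$$
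so again $\kappa-D\ge\Lambda$.

For convex $f$, replace $A$ by $(I+A)/2$ in either case and take $\mu_0=0$. Since $M$ has nonnegative entries, the new $\kappa$ is at least half the old one, and hence at least $\Lambda/2$. ∎

### 4.3 The Largest Safe Learning Rate

Call $\gamma$ *safe* if every constant rate in $(0,\gamma]$ gives $R(t)\to0$ for all problems, starting points and schedules that satisfy Assumptions 1 and 2 with $\sigma=0$. Let $\gamma^*$ be the supremum of the safe rates for given $L,\tau,n,\omega$.

**Corollary 8** *For $\tau\ge1$ and $1\le\omega\le n$,*
$$\frac1{L\gamma^*}=\Theta\Big(\tau\sqrt\omega\,\Big(1+\ln\frac n\omega\Big)\Big),$$
*with absolute implied constants. For $\omega=1$,*
$$\Big\lfloor\frac{\tau+1}2\Big\rfloor\Big(\frac{\ln n}\pi-2\Big)\le\frac1{L\gamma^*}\le(\tau+1)\Big(\frac{\ln n}{2\pi}+8\Big)+\frac12,$$
*so $\gamma^*\sim2\pi/(L\tau\ln n)$ as $\tau,n\to\infty$.*

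*Over all filters with timeouts $\tau_1+\tau_2\le\tau$, as in Section 2.3, the corresponding supremum is asymptotic to $2\pi/(L\tau\ln\tau)$. For convex losses with $\mathcal X=\mathbb R^p$, both asymptotic formulas hold with $4\pi$ in place of $2\pi$.*

**Proof.** Theorem 3(a) gives all the upper bounds on $1/(L\gamma^*)$. Theorem 7 gives the lower bounds for $\omega=1$ (trivial if $n=1$), for filters (with $q=\lfloor\tau/2\rfloor+1$), and for convex losses.

It remains to prove the lower bound for general $\omega$. First take $f(w)=Lw^2/2$ and $h=0$ on $\mathbb R$, and refresh the gradient every $P$ iterations. Each period multiplies $w$ by $1-\gamma LP$, so
$$\frac1{L\gamma^*}\ge\frac P2\ge D:=\Big\lfloor\frac P2\Big\rfloor.$$
This settles $n=1$.

For $n\ge2$, let $\omega'$ be the largest power of $4$ not exceeding $\min(\omega,n/2)$, and let $q=\lfloor n/\omega'\rfloor$. Then $\omega'\ge\omega/8$ and $q\ge\max(2,\lfloor n/\omega\rfloor)$. Theorem 7(a) gives, for an absolute constant $c>0$,
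$$\frac1{L\gamma^*}\ge D\Big(c\sqrt\omega\,\Big(1+\ln\frac n\omega\Big)-2\Big).$$
Adding twice the previous inequality completes the proof. ∎

## 5 Conclusion

We extended the convergence guarantee of [8] to bounded entrywise delays in both directions, and determined the worst-case learning rate up to an absolute factor. Mixing copies from one cache costs a logarithm, whose leading constant we identified for large $\tau$ and $n$. Mixing independent caches costs a square root. Filters with a timeout need no decaying thresholds.

The additive constant in (3) has not been optimized, and the logarithmic bound improves on $\tau\sqrt n$ only once $n/\omega$ exceeds about 75, or more for small $\tau$. The exact leading constant for $\omega>1$ is not determined here.

## References

[1] J. R. Angelos, C. C. Cowen, and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra and its Applications*, 170, 1992.

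[2] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[4] H. Brezis and T. Gallouet. Nonlinear Schrödinger evolution equations. *Nonlinear Analysis*, 4, 1980.

[5] S. Chobanyan, S. Levental, and H. Salehi. On the constant in Meńshov–Rademacher inequality. *Journal of Inequalities and Applications*, Article 68969, 2006.

[6] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *Journal of Machine Learning Research*, 24, 2023.

[7] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[8] M. Li, L. Zhou, Z. Yang, A. Li, F. Xia, D. G. Andersen, and A. Smola. Parameter server for distributed machine learning. In *NIPS Big Learning Workshop*, 2013.

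[9] F. Móricz. Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35, 1976.

[10] P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52, 1994.

[11] R. Sun and M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. In *NIPS*, 2015. arXiv:1512.04680.

[12] T. Sun, Y. Sun, D. Li, and Q. Liao. General proximal incremental aggregated gradient algorithms: Better and novel results under general scheme. In *NeurIPS*, 2019. arXiv:1910.05093.

[13] P. Tseng and S. Yun. Incrementally updated gradient methods for constrained and regularized optimization. *Journal of Optimization Theory and Applications*, 160(3):832–853, 2014.

[14] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson. Delay-adaptive step-sizes for asynchronous learning. In *ICML*, 2022. arXiv:2202.08550.

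[15] Y. Zhou, Y. Yu, W. Dai, Y. Liang, and E. P. Xing. Distributed proximal gradient algorithm for partially asynchronous computer clusters. arXiv:1704.03540, 2017.
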